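# Optimality of single link clustering by one cut of the tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazewinkel proved that, on a finite metric space, single link clustering minimizes the Lipschitz distance to the given metric among all constant depth classification trees with one height for each level. He also showed that the minimum is the logarithm of the distance step-across-separation quotient. This note proves both statements directly from the definitions, by cutting the competing tree at one suitable height (section 3). The proof does not pass through the ultrametric inequality or the subdominance theorem, and it has no case analysis. The same argument shows that, when the depth is prescribed, it suffices to use single link partitions (section 4).

*Mathematics Subject Classification:* 05C05, 54E35, 62H30.

*Key words & phrases:* classification tree, single link clustering, Lipschitz distance, distortion, step-across separation.

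## 1. The problem.

How well can a finite metric space be approximated by a hierarchy of partitions, if errors are measured by ratios of distances? The answer is the main theorem of [7] (theorems 8.3.4 and 8.4.1; see also [8]). This section contains the definitions needed to state it.

Throughout, $M$ is a finite set with at least two points. The function $d$ on $M\times M$ is symmetric, zero on the diagonal and positive elsewhere. The triangle inequality will not be needed.

### 1.1. *Trees and their cuts*

A *constant depth classification tree* $T$, or simply a *tree*, consists of partitions $\pi_0,\dots,\pi_n$ of $M$, each refining the next, with $\pi_n=\{M\}$, together with heights $0=h_0<h_1<\dots<h_n$. Its depth is $n$, and its distance is

$$d_T(x,y)=\min\{h_j : x,y \text{ lie in one class of } \pi_j\}.\tag{1.1.1}$$

This is the path distance between leaves when the edges between levels $j-1$ and $j$ have length $(h_j-h_{j-1})/2$.

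For $s\ge 0$, the *cut of $T$ at height $s$* is the last partition $\pi_j$ with $h_j\le s$. Definition (1.1.1) can then be read as

$$d_T(x,y)\le s\iff x,y \text{ lie in one class of the cut at height } s.\tag{1.1.2}$$

**1.1.3. Remark.** These are the trees of [7, 8.3.4]. Every ultrametric on $M$ is of the form $d_T$: take its values as heights and its closed balls as classes. Edge lengths chosen independently within a level cannot be admitted in the theorem. For $\{0,1,2\}\subset\mathbb R$, the star with edge lengths $1,\varepsilon,1$ is at Lipschitz distance $\log(1+\varepsilon)$, whereas the lower bound below is $\log 2$.

### 1.2. *Lipschitz distance*

For a tree $T$, let $a$ and $b$ be the least constants such that

$$d_T\le a\,d,\qquad d\le b\,d_T.\tag{1.2.1}$$

They are called $\operatorname{distor}(d_T,d)$ and $\operatorname{distor}(d,d_T)$ in [7]. The *Lipschitz distance* is

$$\delta_L(d,d_T)=\log(ab).\tag{1.2.2}$$

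If two distinct points share a leaf, there is no finite $b$, and $\delta_L(d,d_T)=\infty$. Such a tree satisfies every lower bound, so from now on $\pi_0$ consists of singletons.

### 1.3. *Single link clustering and step-across separation*

Let $G_t$ be the graph on $M$ in which distinct points $u,v$ are joined when $d(u,v)\le t$. The *single link tree* has the values of $d$ as its heights, and its classes at height $t$ are the connected components of $G_t$. Write $d_{sl}$ for its distance.

The *step-across separation* $\operatorname{sas}(x,y)$ is the minimum of $\max_i d(x_{i-1},x_i)$ over all sequences $x=x_0,x_1,\dots,x_k=y$ in $M$. Both $\operatorname{sas}(x,y)$ and $d_{sl}(x,y)$ are, by definition, the least $t$ for which $x$ and $y$ are connected in $G_t$. The *distance step-across-separation quotient* is

$$\operatorname{dsq}(M)=\max_{x\ne y}\frac{d(x,y)}{\operatorname{sas}(x,y)}=\max_{x\ne y}\frac{d(x,y)}{d_{sl}(x,y)}.\tag{1.3.1}$$

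## 2. The motivation and earlier work.

The proof of the lower bound in [7] chooses a pair attaining (1.3.1) and a best path between its two points. It finds the cluster in which the two points first meet, passes to a subcluster, and distinguishes two cases for the first step of the path that leaves this subcluster.

The shortest earlier argument that I know goes through ultrametrics:

1. Check that $d_T$ satisfies the ultrametric inequality.
2. Extend this inequality by induction to chains of any length.
3. Deduce that every ultrametric below $d$ is below $d_{sl}$. This is the subdominance theorem; see [9].
4. Apply subdominance to the rescaled ultrametric $d_T/a$.

Steps 3 and 4 can be merged into an estimate along a best path. The argument is the multiplicative form of the method of Chepoi and Fichet [4], which Ardila [1] interprets as a tropical projection. Optimal ultrametrics can also be obtained from minimum spanning trees, as shown by Farach, Kannan and Warnow [6].

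The idea of working with the components of $G_t$ one scale at a time is not mine. It is standard for single link clustering [3, 9]. It also underlies the characterization of spaces bi-Lipschitz equivalent to ultrametric spaces, [5, proposition 15.7] and [2, section 3]. The closest precedent for what follows is the observation in [2] that bi-Lipschitz maps preserve the property that the components of $G_t$ have diameter $O(t)$. Applied directly to the partitions of a tree, this idea gives the exact constant.

## 3. Lipschitz distance and single link clustering.

### 3.1. *The universal lower bound*

**3.1.1. Theorem** (Hazewinkel). *For every tree $T$ on $M$ as in 1.1,*

$$\delta_L(d,d_T)\ge\log\operatorname{dsq}(M).$$

*Proof.* Let $a,b$ be as in (1.2.1), let $x\neq y$, and put $t=d_{sl}(x,y)$. Cut $T$ at height $at$. Since $d_T\le ad$, every edge of $G_t$ lies within a class of this cut, and hence so does every component of $G_t$. One component contains both $x$ and $y$, so

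$$d(x,y)\le b\,d_T(x,y)\le ab\,t.\tag{3.1.2}$$

Thus $\operatorname{dsq}(M)\le ab$. q.e.d.

### 3.2. *The bound is attained*

**3.2.1. Theorem** (Hazewinkel). *The single link tree minimizes $\delta_L(d,d_T)$ among all trees as in 1.1, and*

$$\delta_L(d,d_{sl})=\log\operatorname{dsq}(M).$$

*Proof.* For the single link tree, $b=\operatorname{dsq}(M)$ by (1.3.1). Also $a\le1$, because distinct points $x,y$ are adjacent in $G_{d(x,y)}$. So $\delta_L(d,d_{sl})\le\log\operatorname{dsq}(M)$, and theorem 3.1.1 gives both equality and minimality. q.e.d.

### 3.3. *What has been saved*

The extremal pair, the best path, the subcluster and the two cases of [7] have all disappeared. Steps 1 to 3 of section 2 are replaced by the defining property of connected components: they form the finest partition that separates no edge. The ultrametric argument encodes the partitions of $T$ in an inequality and then iterates that inequality. Here a partition is used as it stands.

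Both arguments ultimately rest on transitivity, and the ultrametric one is already short. The gain over it is therefore modest. It consists in removing the intermediate statements, and I claim no new principle.

## 4. Trees of prescribed depth.

The single link tree may have many levels, whereas a practical classification scheme has few. The argument of 3.1, used once for each level, covers this situation too. Nothing in section 3 depends on this supplement.

**4.1. Proposition.** *For every tree $T$ of depth $n$ as in 1.1, there is a tree $S$ of depth $n$ whose partitions all occur in the single link tree (repetitions allowed), such that*

$$\delta_L(d,d_S)\le\delta_L(d,d_T).$$

*Proof.* Let $a,b$ be the constants (1.2.1) of $T$. For $0\le j<n$, let $\sigma_j$ be the partition into components of the graph whose edges are the pairs $u\ne v$ with

$$a\,d(u,v)<h_{j+1},\tag{4.1.1}$$

and let $\sigma_n=\{M\}$. The graph (4.1.1) is $G_t$, where $t\geq 0$ is the largest value of $d$ below $h_{j+1}/a$. So the $\sigma_j$ are single link partitions, each refining the next. With the heights $h_j$ they form a tree $S$.

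An edge (4.1.1) has $d_T(u,v)<h_{j+1}$, so it lies within a class of $\pi_j$. Hence $\sigma_j$ refines $\pi_j$. In particular $\sigma_0$ consists of singletons, and $d\le b\,d_T\le b\,d_S$.

If $d_S(x,y)=h_{j+1}$, then $\sigma_j$ separates $x$ from $y$, so (4.1.1) fails for this pair. Hence $d_S\le a\,d$. The two inequalities give $\delta_L(d,d_S)\le\log(ab)$. q.e.d.
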